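# The Network Loading Problem under Hose Uncertainty with Three Terminals: Universality, Root Gaps and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Altın, Yaman and Pınar formulated the Network Loading Problem under hose uncertainty, with static splittable routing, in a way that avoids metric inequalities. We ask how simple their polyhedron is in a very favorable setting: a fixed number of terminals that may all communicate with each other, integer bandwidths, and a single facility type of unit capacity. The answer is a dichotomy. If one terminal holds at least half of the total bandwidth, a shortest path tree solves both the problem and its linear relaxation. For every other fixed ratio of the bandwidths, including three equal terminals, every rational polytope is affinely isomorphic to a face of the relaxation of an instance of polynomial size, and integer points are preserved. With three terminals the network can be taken planar, with the terminals on the outer face. On general networks and for the same ratios, the problem is NP-hard to approximate within some constant factor greater than one, and the worst-case relative root gap stays bounded away from zero however large the bandwidths are.

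**Keywords:** Network loading problem, hose model, polyhedral analysis, universality, integrality gap, hardness of approximation.

## 1 Introduction

Take a network with three terminals $1,2,3$, three relay nodes $u_1,u_2,u_3$ and a center $o$. Terminal $s$ is linked to $u_i$ for each $i\ne s$, and a device of unit capacity on such a link costs 5. Each $u_i$ is linked to $o$ at a cost of 2 per device. All we know about the traffic is that each terminal exchanges at most two units in total.

The cheapest tree joining the terminals has length 19 and needs two devices per link, so it costs 38. One device on each of the nine links costs only 36, and it is enough. Route half of the traffic between 1 and 2 along $1,u_3,2$ and half along $1,u_2,o,u_1,2$, and treat the other pairs symmetrically. Every link then carries half of the traffic of one terminal. In particular, the three links at $o$ hold equal reservations for three different terminals. We shall see that nodes of this kind can be wired together to express any system of linear equations.

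The example is an instance of the *Network Loading Problem (NLP)* under the hose model of Fingerhut et al. [10] and Duffield et al. [8]. Altın, Yaman and Pınar [3] showed that the flow variables of this problem can be projected out one commodity at a time, which leaves only capacity and cut constraints. They lifted facets from single edges and single cuts, and built a Branch-and-Cut algorithm on them. On several test instances the robust problem was solved faster than the deterministic one.

It is natural to ask whether the polyhedron is as simple as the formulation. We pose this question in the setting of the introductory example of [3], which has three terminals, integer bandwidths and devices of unit capacity, but we allow an arbitrary network.

Earlier work suggests a positive answer, since the neighboring problems are easy. With known integer demands and unit capacities, shortest paths are optimal. With hose demands and unsplittable routing, a tree is optimal by the theorem of Goyal, Olver and Shepherd [13], and the best tree can be found in polynomial time [10, 14]. With splittable routing and continuous capacities, the problem is a linear program that can be solved in polynomial time [9]. Trees are optimal for this program on rings [15], though not on all networks [13].

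The usual sources of hardness are also absent. Large facilities and concave costs [12] capture the Steiner tree problem, but this needs an unbounded number of terminals. So do the hardness proofs for dynamic routing [1, 4]. The single commodity problem of Chopra et al. [5] is hard only when the demand is not a multiple of the facility capacity. We know of no hardness result for the hose problem with one unit facility and integer bandwidths, even with many terminals.

Our main contribution is to answer the question for every fixed ratio of the bandwidths. If one terminal holds at least half of the total, the problem reduces to shortest paths. In every other case the following statements hold.

- Every rational polytope appears as a face of the linear relaxation, and its integer hull appears as the corresponding face of the polyhedron of [3] (Theorem 1). With three terminals this holds on planar networks with the terminals on the outer face (Theorem 2).
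- On general networks, the worst-case relative root gap does not tend to zero as the bandwidths are scaled up (Theorem 3).
- On general networks, there is no polynomial time approximation scheme unless P = NP, even if the costs are bounded integers (Theorem 4).

Universality theorems are known for directed two-commodity flows (Itai [16], see also [7]), three-way transportation polytopes (De Loera and Onn [6]) and local marginal polytopes (Průša and Werner [20]). We take from this line of work the binary expansion of coefficients and the idea of forcing arcs to carry equal flow. Our network, however, is undirected, has no existing capacities, and has supplies at only a fixed number of nodes. The costs alone must therefore enforce every equation.

For this we use vector-valued node potentials. They are a discrete relative of the calibrations of Marchese and Massaccesi [17], who also observed that the optimum of a vector-valued integer flow problem need not scale with its data. The use of expanders to make equalities robust is due to Papadimitriou and Yannakakis [18].

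Section 2 states the problem and treats the easy case. Section 3 describes a family of faces, and Section 4 encodes linear systems in them. The polyhedral results are in Section 5, and the results on root gaps and approximation are in Section 6. Section 7 lists some open questions.

## 2 Problem Definition

Let $G=(V,E)$ be a connected undirected graph with terminals $W=\{1,\dots,k\}\subseteq V$, where $k\ge2$. Every pair of terminals is a commodity. There is one facility type. It has capacity 1 and costs $p_e\ge0$ on edge $e$.

We write the bandwidth of terminal $s$ as $\beta b_s$. Here the *profile* $b$ is a vector of positive integers with greatest common divisor 1, and the *scale* $\beta$ is a positive integer. Let $B=\sum_s b_s$. One splittable routing must serve every demand matrix in which the total demand at each terminal $s$ is at most $\beta b_s$. By [3, Proposition 4.1], the problem is the following model $NLP_{hose}$:

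$$\min\ py=\sum_{e\in E}p_ey_e$$

$$\text{s.t.}\quad \sum_{s\in W}\beta b_s\lambda_s^e\le y_e\qquad \forall e\in E \tag{1}$$

$$\sum_{e\in\delta(S)}(\lambda_s^e+\lambda_t^e)\ge1\qquad\forall s,t\in W,\ S\subset V:\ s\in S,\ t\notin S \tag{2}$$

$$\lambda\ge0,\qquad y\in\mathbb Z_+^E .$$

Here $\delta(S)$ is the set of edges with exactly one end in $S$. By the max-flow min-cut theorem, (2) says that the capacities $\lambda_s+\lambda_t$ support a unit flow from $s$ to $t$.

Let $R$ be the polyhedron of the linear relaxation and $P$ the convex hull of the feasible solutions. The minimum values of $py$ over them are $z_{LP}$ and $z_{IP}$. The *relative root gap* is $(z_{IP}-z_{LP})/z_{LP}$.

**Remark 1.** The cutset and residual capacity inequalities of [3] arise when a sum of bandwidths leaves a positive remainder on division by a facility capacity. This never happens here. Hence $z_{LP}$ is also the root bound after both families are added.

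We call the profile *dominated* if $2b_r\ge B$ for some terminal $r$, and *undominated* otherwise. An undominated profile has $k\ge3$. The dominated case is elementary, and we include it to complete the dichotomy. Let $\operatorname{dist}$ denote shortest path distance with respect to $p$.

**Proposition 2.1.** *If $2b_r\ge B$, then $z_{IP}=z_{LP}=\beta\sum_s b_s\operatorname{dist}(s,r)$ for every $p\ge0$. In particular, the projection of $R$ on the $y$ variables has integer vertices.*

*Proof.* Since $b_r\ge\sum_{s\ne r}b_s$, every point of $R$ satisfies $y\ge\beta\sum_{s\ne r}b_s(\lambda_s+\lambda_r)$. By (2) we have $p(\lambda_s+\lambda_r)\ge\operatorname{dist}(s,r)$, which gives the lower bound. To attain it, take a shortest path tree rooted at $r$, let $\lambda_s$ be the incidence vector of its path from $s$ to $r$, and make (1) tight. A cut that separates $s$ from $t$ separates one of them from $r$, so (2) holds. $\square$

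For any profile, one may round up an optimal solution of the relaxation, as the heuristic in [3] does.

**Proposition 2.2.** *Rounding up an optimal solution of the relaxation gives a design of cost at most $\big(1+(k-1)|E|/\beta\big)z_{LP}$.*

*Proof.* Let $T$ be a cheapest tree containing $W$, and let $\tau$ be its cost. We have $z_{LP}\ge\beta\operatorname{dist}(s,t)$ for all terminals $s,t$, so $\tau\le(k-1)z_{LP}/\beta$. Suppose that $p_e>\tau$ and $\lambda_s^e>0$. Removing this amount from $\lambda_s$ on $e$ and adding it on every edge of $T$ preserves (2) and lowers the cost. So an optimal solution uses only edges of cost at most $\tau$, and rounding adds at most $|E|\tau$. $\square$

From now on $b$ is a fixed undominated profile.

## 3 Exposing a face with node potentials

Let $H=\{a\in\mathbb R^W:\sum_s b_sa_s=0\}$. For $i\in W$, define the relatively open cone

$$K_i=\{a\in H:\ a_i>|a_t|\ \text{ for all } t\ne i\}.$$

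Let $w_i\in H$ have entry $B-b_i$ in position $i$ and entry $-b_i$ elsewhere. Since the profile is undominated, $w_i\in K_i$.

A *colored network* is an orientation of $G$ in which every arc has a color from $W$. A *drawing* of it is a map $\pi:V\to H$, not necessarily injective, such that

$$a^e:=\pi(v)-\pi(u)\in K_i\qquad\text{for every arc } e=(u,v)\text{ of color } i .$$

A drawing defines positive costs and a target value by

$$p_e=a^e_i\ \text{ for } e \text{ of color } i,\qquad z^*=-\beta\sum_{s\in W}b_s\pi_s(s). \tag{3}$$

The orientation and the colors serve only the analysis. The instance of $NLP_{hose}$ consists of the undirected graph and the costs $p$.

For $g\in\mathbb R_+^E$, let $g_s$ agree with $g$ on the arcs of color $s$ and vanish elsewhere. The *excess* $\operatorname{ex}_s(v)$ is the net inflow of $g_s$ at $v$, plus $\beta$ if $v=s$. Put

$$\eta(v)=\max_s\operatorname{ex}_s(v)-\min_s\operatorname{ex}_s(v).$$

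We call $g$ *balanced* if $\eta(v)=0$ at every node.

**Proposition 3.1.** *Let $p$ and $z^*$ be defined by a drawing.*

*i. The inequality $py\ge z^*$ is valid for $R$. Its face consists of the points with $\lambda_s=g_s/\beta$ for all $s$ and $y=\sum_sb_sg_s$, where $g$ is balanced.*

*ii. For $(\lambda,y)\in R$, define $g$ by $y=\sum_sb_sg_s$. Then $\sum_v\eta(v)\le\alpha\,(py-z^*)$, where $\alpha$ depends only on $b$ and on the set of vectors $a^e$.*

*Proof.* Let $(\lambda,y)\in R$ and $\mu=\beta\lambda$. For $s<t$, choose a flow $f_{st}$ of value $\beta$ from $s$ to $t$, signed according to the orientation, with $|f_{st}^e|\le\mu_s^e+\mu_t^e$. Put $f_{ts}=-f_{st}$. Flow conservation gives

$$\sum_e(a_s^e-a_t^e)f^e_{st}=\beta\big(\pi_t(s)-\pi_s(s)+\pi_s(t)-\pi_t(t)\big).$$

We multiply by $b_sb_t/B$, add over all pairs and use $\pi(s)\in H$. This yields

$$\sum_e\sum_{s<t}\frac{b_sb_t}{B}(a_s^e-a_t^e)f_{st}^e=\frac{\beta}{B}\sum_{s,t}b_sb_t\big(\pi_t(s)-\pi_s(s)\big)=z^*. \tag{4}$$

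Fix an arc $e$ of color $i$ and let $\rho_s^e=\sum_t (b_t/B)\,|a_s^e-a_t^e|$. Since $a_i^e$ is the largest entry of $a^e\in H$, we have $\rho_i^e=p_e$. We claim that $\rho_s^e<p_e$ for $s\ne i$. For $\xi,\zeta\in[-p_e,p_e]$ we have

$$p_e|\xi-\zeta|\le p_e^2-\xi\zeta,$$

because the two sides differ by $(p_e-\xi)(p_e+\zeta)$ when $\xi\ge\zeta$. Take $\xi=a_s^e$ and $\zeta=a_t^e$, and average over $t$ with weights $b_t/B$. The right side averages to $p_e^2$, and the inequality for $t=s$ is strict. This proves the claim.

Now define

$$\sigma_e=p_e\Big(y_e-\sum_sb_s\mu_s^e\Big)+\sum_sb_s(p_e-\rho_s^e)\mu_s^e+\sum_{s<t}\frac{b_sb_t}{B}\Big(|a_s^e-a_t^e|(\mu_s^e+\mu_t^e)-(a_s^e-a_t^e)f_{st}^e\Big). \tag{5}$$

Every term in (5) is nonnegative. The variables $\mu$ cancel, so (4) gives $\sum_e\sigma_e=py-z^*$. Hence the inequality is valid.

Write $O(\sigma_e)$ for a quantity whose absolute value is at most $\sigma_e$ times a constant depending on $b$ and $a^e$. For $t\ne i$, the numbers $p_e$, $p_e-\rho_t^e$ and $a_i^e-a_t^e$ are positive. So (5) implies

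$$y_e-\sum_sb_s\mu_s^e=O(\sigma_e),\qquad \mu_t^e=O(\sigma_e),\qquad \mu_i^e+\mu_t^e-f_{it}^e=O(\sigma_e).$$

Since $g^e=y_e/b_i$, it follows that $\mu_i^e=g^e+O(\sigma_e)$ and $f_{it}^e=g^e+O(\sigma_e)$. Moreover, $f_{st}^e=O(\sigma_e)$ when $s,t\ne i$. Thus for all $s\neq t$,

$$g_s^e-g_t^e-f_{st}^e=O(\sigma_e).$$

The net inflow of $g_s-g_t-f_{st}$ at $v$ is $\operatorname{ex}_s(v)-\operatorname{ex}_t(v)$. Summing absolute values over nodes and pairs proves ii. If $py=z^*$, then every $\sigma_e$ is zero, so $\mu_s=g_s$ for all $s$ and $g$ is balanced.

Conversely, let $g$ be balanced. Then $f_{st}=g_s-g_t$ is a flow of value $\beta$ from $s$ to $t$, so the point described in i lies in $R$. With these flows every term of (5) vanishes, and $py=z^*$. $\square$

In the example of the Introduction, $b=(1,1,1)$ and $\beta=2$. Give color $i$ to $(o,u_i)$ and color $s$ to $(s,u_i)$. The drawing $\pi(o)=0$, $\pi(u_i)=w_i$, $\pi(s)=-3w_s$ produces the costs 2 and 5 and the value $z^*=36$. The all-ones vector is balanced, so the design of cost 36 is optimal.

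## 4 Encoding Linear Systems under Hose Demand Uncertainty

A *sum system* in the variables $x_1,\dots,x_n$ is a list of equations, each of which equates two sums of variables. Repetitions are allowed, and one of the two sums may be empty. We write the system as $Ax=0$. It has *width* $m\ge2$ if no equation has more than $m$ terms and no variable occurs more than $m$ times in total.

We first add a copy of each equation with its sides exchanged. We then add equations $x_j=x_j$ until each variable occurs exactly $m$ times on the left and $m$ times on the right. These steps preserve the solutions and do not decrease $\|Ax\|_1$. The colored network of the system has one module for each variable and one bus for each equation.

**Modules.** Each module is built in three steps.

1. Start with a path $v_0,v_1,\dots,v_{18m}$, called the *spine*. Nodes of odd index are *emitters* and nodes of even index are *absorbers*. The edge $v_{r-1}v_r$ is directed from its emitter to its absorber, and its color is the element of $\{1,2,3\}$ congruent to $r$ modulo 3. The nodes $v_{9h+5}$, $0\le h<2m$, are the *ports*. The spine arcs at a port have colors 2 and 3. There are $m$ emitting ports and $m$ absorbing ports.
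2. For each emitter and each color missing at it, except color 1 at a port, add an arc of that color to a new absorber. We call the new absorber a *leaf*.
3. For each absorber, leaves included, and each color $s$ missing at it, except color 1 at a port, add a *terminal arc* of color $s$ from terminal $s$ to the absorber.

The *nodes of the module* are its emitters and absorbers. Its *arcs* are all arcs created in these three steps.

Let $\kappa$ be the number of absorbers in a module minus the number of emitters. This is one more than the number of leaves, so $\kappa>m$, and $\kappa$ depends only on $k$ and $m$. A module has exactly $\kappa$ terminal arcs of each color. Indeed, the other arcs of a color $s\ne1$ match the emitters to distinct absorbers, and the unmatched absorbers receive terminal arcs. For color 1 the same count applies after the $m$ ports of each kind are set aside.

**Buses.** Assign the left occurrences of $x_j$ bijectively to the emitting ports of module $j$, and its right occurrences to the absorbing ports. For each equation, join its ports by a directed path of color 1 that visits the emitting ports first. This path is the *bus* of the equation.

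The resulting graph is connected and has $\Theta(mn)$ edges. Let

$$X(A,\beta)=\Big\{x\in\mathbb R^n_+:\ Ax=0,\ \ \kappa\sum_jx_j=\beta\Big\}.$$

**Proposition 4.1.** *There is a linear bijection between $X(A,\beta)$ and the balanced vectors $g$, under which every arc of module $j$ carries $x_j$. The vector $y=\sum_sb_sg_s$ is integer if and only if $x$ is integer.*

*Proof.* At a node of a module, the arcs of the module either all enter or all leave. Each of them is the only arc of its color at that node. So in a balanced vector they carry equal amounts. Since the module is connected, all its arcs carry one value $x_j$.

At a port, balance further says that the flow on the bus rises by $x_j$ if the port emits, and falls by $x_j$ if it absorbs. The flows on a bus are therefore the partial sums of its equation, and balance at its last node is the equation itself. When the equation holds, these partial sums are nonnegative because the emitting ports come first.

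At terminal $s$, all colors other than $s$ have excess zero. So balance there says that $\kappa\sum_jx_j=\beta$. We have now accounted for every node, which proves the first statement.

If $x$ is integer, so are $g$ and $y$. If $y$ is integer, then $b_sx_j$ is integer for every $s$, since a module has arcs of all colors. The entries of $b$ have greatest common divisor 1, so $x_j$ is integer. $\square$

**Proposition 4.2.** *Place the ports at integer combinations of $w_1,w_2,w_3$, so that every bus arc has a positive multiple of $w_1$ as its displacement. This placement extends to an integer drawing in which, for every $s$, every nonterminal arc of color $s$ has a positive multiple of $w_s$ as its displacement.*

*Proof.* Walk along the nine spine arcs between two consecutive ports. Arcs three steps apart have the same color and opposite directions. So each of the colors $1,2,3$ is traversed both forward and backward. Start with displacement $w_s$ on each arc of color $s$. By lengthening one forward or one backward arc of each color, we can change the total displacement of the walk by any integer combination of $w_1,w_2,w_3$. Hence the walk can be made to end at the next port. Give each remaining spine or leaf arc of color $s$ the displacement $w_s$.

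Finally, put terminal $s$ at $-Mw_s$, where the integer $M$ exceeds $2\|\pi(v)\|_\infty$ for every nonterminal node $v$. Since $B-2b_s\ge1$, we have $\pi(v)+Mw_s\in K_s$. $\square$

In the *standard drawing*, the $h$th node of every bus is placed at $hw_1$. All coordinates are then integers of absolute value $O(m)$, and $M$ can be chosen as a function of $b$ and $m$. Consequently, the costs are positive integers of size $O(m)$, and the vectors $a^e$ lie in a finite set that depends only on $b$ and $m$. Moreover,

$$z^*=\theta\beta,\qquad\text{where }\ \theta=M\sum_sb_s(B-b_s). \tag{6}$$

The next result shows that a design of cost close to $z^*$ yields an integer vector that nearly solves the system.

**Proposition 4.3.** *Use the costs of the standard drawing. For every feasible solution $(\lambda,y)$ of $NLP_{hose}$, there is an $x\in\mathbb Z_+^n$ with*

$$\|Ax\|_1+\Big|\kappa\sum_jx_j-\beta\Big|\le\alpha'\,(py-z^*),$$

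*where $\alpha'$ depends only on $b$ and $m$.*

*Proof.* Define $g$ by $y=\sum_sb_sg_s$, and let $\eta_j$ be the sum of $\eta(v)$ over the nodes of module $j$. The values of $g$ on two arcs of the module that meet at a node $v$ of the module differ by at most $\eta(v)$. So its values on any two arcs of the module differ by at most $\eta_j$. Let $x_j$ be the value on one of these arcs, rounded down.

If $\eta_j=0$, the common value is integer, as in Proposition 4.1. If $\eta_j>0$, then $\eta_j\ge1/B^2$, because each excess of color $s$ is a multiple of $1/b_s$. In both cases,

$$|g^e-x_j|\le(1+B^2)\eta_j\qquad\text{for every arc } e \text{ of module } j. \tag{7}$$

The excesses of color 1 add up to zero over the nodes of a bus. At a port of module $j$, the excess of color 1 is within $\eta_j$ of the excess of color 2. By (7), it is thus within $(2+B^2)\eta_j$ of $-x_j$ if the port emits, and of $x_j$ if it absorbs. Each module has $2m$ ports, so

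$$\|Ax\|_1\le2m(2+B^2)\sum_j\eta_j .$$

The outflow of terminal 1 is within $\eta(1)$ of $\beta$. By (7), it is also within $\kappa(1+B^2)\sum_j\eta_j$ of $\kappa\sum_jx_j$. Proposition 3.1.ii completes the proof. $\square$

## 5 Polyhedral Analysis

An integer translation and slack variables bring any rational polytope to the standard form below, preserving its integer points.

**Theorem 1.** *Let $b$ be a fixed undominated profile, and let $X=\{x\in\mathbb R_+^n:\bar Ax=\bar a\}$ be a polytope with integer data. In polynomial time, one can construct an instance of $NLP_{hose}$ with profile $b$, an inequality $py\ge z^*$ that is valid for $R$, and edges $e_1,\dots,e_n$ with the following properties.*

*i. The map $(\lambda,y)\mapsto(y_{e_1},\dots,y_{e_n})/b_1$ is a bijection from the face $\{py=z^*\}$ of $R$ onto $X$.*

*ii. On this face, $y$ is integer if and only if its image is integer. Hence the same map is a bijection from the face $\{py=z^*\}$ of $P$ onto $\operatorname{conv}(X\cap\mathbb Z^n)$.*

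*Proof.* By Cramer's rule, we can compute an integer $U\ge1$ of polynomial length that bounds all coordinates on $X$. Choose $\ell$ so that all entries of $\bar A$ and $\bar a$ are below $2^{\ell+1}$ in absolute value. Let $L$ be the least integer with $2^L\ge 2^{\ell+1}nU$.

Introduce variables $\xi_{jh}$ for $1\le j\le n$ and $0\le h\le\ell$, variables $\zeta_0,\dots,\zeta_L$, and a slack variable $\omega$. Impose

$$\xi_{j,h+1}=\xi_{jh}+\xi_{jh},\qquad \zeta_{h+1}=\zeta_h+\zeta_h,\qquad \omega+\sum_{j,h}\xi_{jh}=\zeta_L .$$

With $x_j=\xi_{j0}$, these equations give $\xi_{jh}=2^hx_j$ and $\zeta_h=2^h\zeta_0$. Next, expand the coefficients in each nonzero row of $\bar Ax-\bar a\zeta_0=0$ in binary, and move the negative terms to the right. Each row then equates two sums of our variables. We obtain a sum system $A$ of polynomial size and width.

In every solution, the sum of all variables is $\zeta_L+\sum_h\zeta_h=(3\cdot2^L-1)\zeta_0$. We set $\beta=\kappa(3\cdot2^L-1)$. Then $\zeta_0=1$ on $X(A,\beta)$, and so $x\in X$. Conversely, each $x\in X$ determines all other variables. They are nonnegative by the choice of $L$, and they are integer if $x$ is.

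Take the network of this system with its standard drawing. Let $e_j$ be the first spine arc in the module of $\xi_{j0}$, which has color 1. The theorem now follows from Propositions 3.1.i and 4.1. $\square$

**Remark 2.** Since $\kappa>m$, these faces satisfy $\lambda\le1$. So Theorem 1 also holds for the polyhedron $P'$ of [3], which includes these bounds.

**Remark 3.** The system $x_{j+1}=x_j+x_j$, $1\le j<n$, has width 3. With $\beta=1$, it gives a network with $O(n)$ edges whose relaxation has a unique optimal solution. One coordinate of this solution equals $1/(\kappa(2^n-1))$. Thus three terminals of unit bandwidth can already force exponentially fine splitting.

For three terminals $H$ is a plane, and we can use the drawing itself to embed the network.

**Theorem 2.** *If $k=3$, the network in Theorem 1 can be taken planar, with the three terminals on the outer face.*

*Proof.* The balanced vectors do not depend on the drawing. We will find a straight line drawing in which only arcs of different colors cross, and then turn the crossings into nodes.

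Let $\varphi_1(a)=a_2-a_3$, $\varphi_2(a)=a_3-a_1$ and $\varphi_3(a)=a_1-a_2$. These functions add up to zero, any two of them are coordinates on $H$, and $\varphi_s(w_s)=0$. A *strand* of color $s$ is a component of the graph on $V\setminus W$ formed by the nonterminal arcs of color $s$. It is a bus, a single arc, or a single node that receives a terminal arc of color $s$. In the drawings of Proposition 4.2, $\varphi_s$ is constant on each strand of color $s$. We call its value the *level* of the strand.

*Step 1: strands of the same color get different levels.* Number the buses. Then number all ports consecutively, bus by bus, in the order in which the buses visit them. If port $h$ lies on bus $i$, place it at $hw_1-iw_2$. At this point

$$(\varphi_1,\varphi_2,\varphi_3)=B\,(-i,\,-h,\,h+i).$$

So strands of the same color that contain ports have different levels. Extend the placement by Proposition 4.2.

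We keep the ports fixed and introduce two kinds of parameters. The first is the level of each spine arc that has no port as an end. The second is, for each leaf and each end of a spine, the level of one of the two single-node strands at that node. The parameters determine all nonterminal positions as affine functions, and small changes in them give a drawing of the same kind. As a function of the parameters, the level of a strand has one of four forms.

(a) A strand containing a port has a constant level.

(b) The level of any other spine arc is its own parameter.

(c) At an inner spine node that is not a port, the level of the third strand is minus the sum of the levels of the two spine arcs. Since ports are nine arcs apart, at least one of these levels is a parameter, and the set of parameters involved identifies the node.

(d) The two single-node strands at a leaf or spine end have different colors. Their levels involve the parameter of that node, which appears nowhere else.

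Thus distinct strands of the same color have distinct affine functions as their levels. A small change of the parameters, avoiding polynomially many hyperplanes, makes these levels different.

*Step 2: placing the terminals.* Let $\Omega$ be the convex hull of the nonterminal nodes. A terminal arc $(s,v)$ consists of the points $(1-\tau)\pi(v)-\tau Mw_s$ with $0\le\tau\le1$. At such a point $\varphi_s$ equals $(1-\tau)\varphi_s(\pi(v))$. On the part of the arc inside $\Omega$, $\tau$ tends to zero as $M$ grows. The node $v$ is a strand of color $s$ by itself, so its level differs from those of all other strands of that color. Hence, for large $M$, the arc misses every nonterminal arc of color $s$.

Now any two arcs of the same color without a common end are disjoint. Also, $w_1+w_2+w_3=0$, so for large $M$ the triangle spanned by the terminals contains $\Omega$ in its interior.

*Step 3: general position.* The last two properties and the conditions $a^e\in K_i$ survive small movements of the nodes. Move the nodes one at a time. Each node avoids all lines through two earlier nodes, and all lines through an earlier node and a crossing of two earlier arcs. Afterwards no three nodes are collinear and no three arcs cross at one point. Only arcs of different colors cross.

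*Step 4: removing the crossings.* Put a new node at each crossing, subdividing both arcs. The pieces keep their colors and directions, so we have a drawing of a plane network with the terminals on the outer face. At a new node the third color is absent and has excess zero. Balance therefore says that each of the two colors passes through unchanged. So the balanced vectors are those of the original network, repeated on the pieces of each arc. We replace each $e_j$ by one of its pieces and apply Proposition 3.1.i.

The distances to be preserved in these steps have polynomial encoding length. Each choice avoids polynomially many hyperplanes or lines, and so can be made on a fixed rational grid of polynomial encoding length. Hence the construction takes polynomial time. $\square$

**Proposition 5.1.** *Fix an undominated profile with three terminals, and consider planar networks with the terminals on the outer face. It is NP-hard to decide whether $z_{IP}=z_{LP}$. Moreover, for some $c>0$ there are infinitely many such instances on which every linear extended formulation of $P$ has at least $2^{|V|^c}$ inequalities.*

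*Proof.* For an instance $q_1,\dots,q_n$ of Partition, let $X$ be defined by $\sum_j2q_jx_j=\sum_jq_j$, $x_j+x_j'=1$ and nonnegativity. It contains the point with all entries $1/2$, so Theorem 2 gives an instance with $z_{LP}=z^*$. We have $z_{IP}=z^*$ exactly when $X$ contains an integer point.

Fiorini et al. [11] proved that the stable set polytopes of certain $n$-node graphs need $2^{\Omega(\sqrt n)}$ inequalities in every linear extended formulation. Apply Theorem 2 to the edge formulation of such a polytope, with slack variables. The stable set polytope is then a linear image of a face of $P$, and $|V|$ is polynomial in $n$. Taking faces and linear images does not increase the size of a smallest extended formulation. $\square$

## 6 Root Gaps and Complexity

We return to general networks and to any fixed undominated profile. We need the following fact about expanders (see [2]). There are constants $\Delta$ and $0<\chi\le1$ such that, for every $n\ge2$, one can construct in polynomial time a graph $\Gamma_n$ with $n$ nodes and maximum degree at most $\Delta$, in which $|\delta(S)|\ge\chi|S|$ whenever $|S|\le n/2$.

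Let $x$ be an integer vector on the nodes of $\Gamma_n$, and let $\nu$ be an integer median of its entries. Applying the expansion property to the level sets of $x$ above and below $\nu$ gives

$$\sum_{uv\in E(\Gamma_n)}|x_u-x_v|\ \ge\ \chi\sum_u|x_u-\nu| . \tag{8}$$

### 6.1 The root gap

One might expect integrality to become unimportant once each bandwidth is a large multiple of the facility capacity. By Proposition 2.2 this is true on a fixed network. It is not true uniformly over networks, even with three terminals.

**Theorem 3.** *Let $b$ be undominated. There are a constant $\gamma>0$ and a positive integer $\kappa$ with the following property. For every $n\ge2$ there is a network with $\Theta(n)$ edges and bounded positive integer costs such that, at every scale $\beta$,*

$$\frac{z_{IP}-z_{LP}}{z_{LP}}\ \ge\ \frac{\gamma}{\beta}\,\min_{\nu\in\mathbb Z}|\beta-\kappa n\nu| .$$

*In particular, the relative root gap is at least $\gamma$ for all $\beta\le\kappa n/2$.*

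*Proof.* Take the sum system with the equation $x_u=x_v$ for each edge $uv$ of $\Gamma_n$, and use its standard drawing. The width is constant, and so are $\kappa$, $\theta$ and $\alpha'$. The vector with all entries $\beta/(\kappa n)$ lies in $X(A,\beta)$. Hence $z_{LP}=z^*=\theta\beta$.

Apply Proposition 4.3 to an optimal design, and let $\nu$ be an integer median of the resulting vector $x$. By (8),

$$\alpha'(z_{IP}-z_{LP})\ \ge\ \chi\Big|\sum_ux_u-n\nu\Big|+\Big|\kappa\sum_ux_u-\beta\Big|\ \ge\ \frac{\chi}{\kappa}\,|\beta-\kappa n\nu| .$$

The claim follows with $\gamma=\chi/(\kappa\alpha'\theta)$. $\square$

If $n$ is even and $\beta$ is an odd multiple of $\kappa n/2$, Theorem 3 gives a relative gap of order at least $|E|/\beta$. So no heuristic can improve on the error term of Proposition 2.2, measured against $z_{LP}$, by more than a constant factor on all instances.

### 6.2 Hardness of approximation

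We use a theorem of Petrank [19] on three-dimensional matching. An instance has $3q$ elements and a family of triples, with each element in at most $\Delta_0$ triples. For suitable constants $\Delta_0$ and $\varepsilon_0>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\varepsilon_0)q$ disjoint triples.

**Theorem 4.** *Let $b$ be undominated. There is an $\varepsilon>0$ such that approximating $NLP_{hose}$ with profile $b$ within a factor $1+\varepsilon$ is NP-hard. This holds even if the costs are bounded positive integers and $\beta=O(|V|)$.*

*Proof.* Introduce a variable $x_T$ for each triple $T$ and a variable $x_u$ for each element $u$. Identify the elements with the nodes of $\Gamma_{3q}$, and take the sum system

$$\sum_{T\ni u}x_T=x_u\quad\text{for every element } u,\qquad x_u=x_v\quad\text{for every edge } uv \text{ of }\Gamma_{3q}.$$

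Its width is constant. We use the standard drawing and the scale $\beta=4\kappa q$.

Suppose that there are $q$ disjoint triples. Set their variables and all element variables to 1, and all other variables to 0. This is an integer point of $X(A,\beta)$, so $z_{IP}=z^*$.

Conversely, suppose that $z_{IP}\le(1+\varepsilon)z^*$, and put $\tau=4\kappa\alpha'\theta\varepsilon/\chi$. By (6) and Proposition 4.3, there is a nonnegative integer vector $x$ with

$$\|Ax\|_1+\kappa\,|\Sigma-4q|\le\chi\tau q,$$

where $\Sigma$ is the sum of all its entries. Let $\nu$ be an integer median of the element variables, and let $c_u=\sum_{T\ni u}x_T$. By (8) and $\chi\le1$,

$$\sum_u|x_u-\nu|\le\tau q,\qquad \sum_u|c_u-\nu|\le\tau q,\qquad|\Sigma-4q|\le\tau q .$$

Since $\Sigma=\sum_ux_u+\frac13\sum_uc_u$, we obtain $4q\,|\nu-1|\le3\tau q$. If $\tau<1$, this forces $\nu=1$.

Call an element $u$ *bad* if $c_u\ne1$. There are at most $\tau q$ bad elements. The triples that have $x_T\ge1$ and contain no bad element are pairwise disjoint. An element that they do not cover is bad or shares a triple with a bad element. So they cover all but at most $(1+2\Delta_0)\tau q$ elements. For a sufficiently small constant $\varepsilon$, there are therefore more than $(1-\varepsilon_0)q$ of them.

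Hence it is NP-hard to distinguish $z_{IP}=z^*$ from $z_{IP}>(1+\varepsilon)z^*$. $\square$

Proposition 2.1 and Theorem 4 together classify all fixed profiles. Unless P = NP, the problem with one unit facility is solvable in polynomial time exactly when one terminal holds at least half of the total bandwidth.

## 7 Conclusion

The hose formulation of the Network Loading Problem decomposes by commodity, but the commodities at a terminal $s$ share the variables $\lambda_s$. We showed that this coupling can express any bounded system of linear equations in nonnegative variables, as soon as no terminal dominates. Three terminals and one facility of unit capacity are enough. These are worst-case results. They do not conflict with the running times reported in [3], but they show that a small number of terminals and the absence of metric inequalities do not guarantee an easy problem.

Several questions remain. The constants $\gamma$ and $\varepsilon$ are small, and we have not tried to optimize them. Theorems 3 and 4 rely on expanders, so they leave open whether the planar three-terminal problem has an approximation scheme. It would also be interesting to know which other demand polyhedra on a fixed set of commodities are universal in the sense of Theorem 1.
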